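# The Sharp Hölder Exponent for Decoding Natural Coordinates of Sources with Power-Law Mass Bounds

Claude

*Autonomous unpublished manuscript*

**Natural coordinates describe a data vector by independent uniform variables from which it can be recovered exactly. Consider sources on a bi-Lipschitz image of the $d$-cube, $d\ge2$, that give every ball of radius $r$ a probability between constant multiples of $r^\beta$ and $r^\alpha$. One theorem shows that, for every $n$, each such source has $n$ natural coordinates with a measurable encoder and a decoder of any Hölder exponent below an explicit threshold. A second theorem gives a source in the class for which no decoder exceeds the threshold. This determines, in the worst case, how much decoder regularity a narrow bottleneck costs and when a bottleneck wider than the data helps.**

The representation of a probability distribution as a deformed uniform cube goes back to Oxtoby and Ulam (1). Hecht-Nielsen (2) made it a general model of data sources and called the cube's coordinates natural coordinates. He proposed them as the nonlinear successor of principal components and as the representation sought by a replicator network, or autoencoder. He argued that even a source with parts of different dimensions can be approximated in this way, by drawing some of the cube out very thin. He also warned that too few coordinates must become space-filling, and that too many give elongated cells. This report asks how regular an *exact* representation of an uneven source can be, and how the answer depends on the number of coordinates.

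Earlier work treats special cases. Smooth positive densities have smooth coordinates (3). Densities bounded above and below have bi-Hölder coordinates, but need not have bi-Lipschitz ones (4). An interval maps onto the uniform $d$-cube, preserving measure, with Hölder exponent $1/d$, and for $n<d$ an $n$-cube maps onto it with any exponent below $n/d$ (5). There are approximation theorems for generative networks and autoencoders (6), and isoperimetry is known to limit the regularity of generators of multimodal distributions (7). To my knowledge, the best decoder exponent has not been determined for sources that may be both concentrated and rarefied. It turns out that isoperimetry alone gives the wrong value.

Let $D\subset\mathbb R^m$ be a bi-Lipschitz image of $[0,1]^d$, with $d\ge2$, and let $0<\alpha\le d\le\beta<\infty$. A *source of type* $(\alpha,\beta)$ is a Borel probability measure $\mu$ on $D$ such that, for some constants $c,C>0$,

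$$c\,r^\beta\le\mu\{y:|y-x|\le r\}\le C\,r^\alpha\qquad(x\in D,\ 0<r\le1).\tag{1}$$

The source need not have a density, and neighboring balls may have very different probabilities.

A system of $n$ *natural coordinates* for $\mu$ consists of a Borel encoder $f:D\to[0,1]^n$ and a continuous decoder $g:[0,1]^n\to D$ with two properties. When $x$ is drawn from $\mu$, the vector $f(x)$ is uniform on the cube, and $g(f(x))=x$ almost surely. It follows that $g$ carries the uniform distribution to $\mu$ and that $f(g(u))=u$ almost everywhere. This relaxes the diffeomorphism required in (2), as is necessary when $n\ne d$. The decoder has *exponent* $b$ if $|g(u)-g(v)|\le C|u-v|^b$ for some $C$ and all $u,v$.

Define

$$\Theta(\gamma)=\frac{\beta(d-\gamma)(\alpha-\gamma)}{\alpha d-\beta\gamma}=\beta-\gamma+\frac{\gamma(\beta-\alpha)(\beta-d)}{\alpha d-\beta\gamma}\tag{2}$$

and

$$\gamma_n=\min\{\alpha(1-1/n),\ d-1\},\qquad \theta_n=\min\{\Theta(\gamma):0\le\gamma\le\gamma_n,\ \beta\gamma<\alpha d\}.\tag{3}$$

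**Theorem 1.** *For every source of type $(\alpha,\beta)$ on $D$, every $n\ge1$ and every $0<b<1/\theta_n$, there is a system of $n$ natural coordinates whose decoder has exponent $b$.*

The proof is in (8). Informally, the formula arises as follows. A decoder of exponent $1/\theta$ needs a wall of thickness $r^\theta$ in the cube to change its value by $r$. If the walls sent to a region of diameter $r$ have area $r^\gamma$, their volume must fit into a probability that may be as small as $r^\beta$. This gives $\theta\ge\beta-\gamma$. Enclosing a concentration of probability $r^\alpha$ forces $\gamma\le\alpha(1-1/n)$, and bisecting the source forces $\gamma\le d-1$.

The last term of Eq. 2 appears because the volume of each wall must itself be decoded onto the source. If the source consists of isolated grains, each grain needs a further wall, and so on at every scale. The next theorem, proved in (9), shows that this cost is unavoidable, even for a decoder that has no encoder.

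**Theorem 2.** *For all $0<\alpha\le d\le\beta<\infty$ there is a source $\mu$ of type $(\alpha,\beta)$ on $D$ with the following property. For every $n\ge1$, no map $[0,1]^n\to D$ of exponent $b>1/\theta_n$ carries the uniform distribution to $\mu$.*

Thus $1/\theta_n$ is exactly the supremum of the exponents available to all sources of the given type. The minimum in Eq. 3 is attained at the point of $[0,\gamma_n]$ nearest to

$$\gamma^*=\frac{\alpha d-\sqrt{\alpha d(\beta-\alpha)(\beta-d)}}{\beta}.$$

To see this, put $z=\alpha d-\beta\gamma$, so that $\Theta=[z+d(\beta-\alpha)][z+\alpha(\beta-d)]/(\beta z)$. There are three regimes.

- If $\beta=d$, so that the source contains a uniform background, then $\theta_n=\max\{1,\ d-\alpha+\alpha/n\}$. For $\alpha=d$ the threshold is $\min\{1,n/d\}$. For $\alpha\le d-1$, every added coordinate raises the threshold, however far $n$ exceeds $d$.
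- If $d<\beta<\alpha+d$, added coordinates raise the threshold until $\alpha(1-1/n)$ reaches $\min\{\gamma^*,d-1\}$, and have no effect afterward. For every $n\ge2$, the threshold is strictly below the isoperimetric value $1/(\beta-\gamma_n)$.
- If $\beta\ge\alpha+d$, then $\theta_n=\beta$ for all $n$. In the worst case, no number of coordinates improves on a single space-filling curve.

**Table 1.** The threshold $1/\theta_n$ for sources on a surface ($d=2$).

| $(\alpha,\beta)$ | $n=1$ | $n=2$ | $n=3$ | $n\to\infty$ |
|---|---|---|---|---|
| (2, 2) | 1/2 | 1 | 1 | 1 |
| (1, 2) | 1/2 | 2/3 | 3/4 | 1 |
| (2, 3) | 1/3 | 3/8 | 3/8 | 3/8 |
| (2, 4) | 1/4 | 1/4 | 1/4 | 1/4 |

The theorems have a corollary for coders that, like replicator networks, use $n$ digits of $N$ levels each. Call a family of such coders, one for each $N$, *$b$-stable* if it meets two conditions. The $N^n$ codes are equiprobable. Also, for every $\ell\ge0$, changing each digit by at most $\ell$ levels leaves a reconstruction error of at most $C[(\ell+1)/N]^b$ almost surely, with $C$ independent of $N$ and $\ell$.

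Every source of type $(\alpha,\beta)$ has a $b$-stable family for each $b<1/\theta_n$, obtained by uniformly quantizing the coordinates of Theorem 1. The source of Theorem 2 has none for $b>1/\theta_n$. Indeed, the decoders of such a family, regarded as step functions on the cube, satisfy $|g_N(u)-g_N(v)|\le C'(|u-v|+1/N)^b$. A subsequence would converge uniformly to a map of exponent $b$ carrying the uniform distribution to $\mu$.

These results concern the worst source of each type, and a particular source may do better. They do not in general decide the endpoint $b=1/\theta_n$. When $n=d$, Theorem 2 also limits homeomorphic decoders, but Theorem 1 does not supply a homeomorphism. For network design, the lesson is that the dimension of the data does not by itself determine the bottleneck width that permits the most regular decoder. That width also depends on how unevenly the probability is spread.

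## References and Notes

**1.** J. C. Oxtoby and S. M. Ulam, *Ann. Math.* **42**, 874 (1941).

**2.** R. Hecht-Nielsen, *Science* **269**, 1860 (1995).

**3.** J. Moser, *Trans. Am. Math. Soc.* **120**, 286 (1965); B. Dacorogna and J. Moser, *Ann. Inst. H. Poincaré Anal. Non Linéaire* **7**, 1 (1990).

**4.** T. Rivière and D. Ye, *NoDEA* **3**, 323 (1996); D. Burago and B. Kleiner, *Geom. Funct. Anal.* **8**, 273 (1998); C. T. McMullen, *ibid.*, p. 304; M. Dymond and V. Kaluža, arXiv:1903.05923.

**5.** S. C. Milne, *Adv. Math.* **35**, 129 (1980); E. V. Shchepin, *Math. Notes* **87**, 757 (2010).

**6.** B. Bailey and M. Telgarsky, "Size-noise tradeoffs in generative networks," *NeurIPS* (2018); M. D. Kvalheim and E. D. Sontag, arXiv:2310.02250; M. Iske and C.-B. Schönlieb, arXiv:2605.06172.

**7.** U. Tanielian *et al.*, "Learning disconnected manifolds: a no GAN's land," *ICML* (2020); A. Salmona *et al.*, "Can push-forward generative models fit multimodal distributions?" *NeurIPS* (2022).

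**8. Proof of Theorem 1.** We may take $D=[0,1]^d$, and we use maximum norms. The *area* of a cube of side $a$ in $\mathbb R^n$ is $2na^{n-1}$. Volume is written $|\cdot|$.

The case $n=1$ is classical. Order the half-open dyadic cubes of each level along the Hilbert curve, and give them consecutive intervals whose lengths are their probabilities. These nested partitions define $f$ and $g$. Intervals of level $j$ have length at least $c2^{-j\beta}$, and consecutive cubes touch, so $g$ has exponent $1/\beta=1/\theta_1$.

Now let $n\ge2$. The use of nested plateaus separated by transition layers is familiar from Kaufman's construction (10). The additional task here is to decode the layers themselves exactly onto $\mu$. We spread their volume at random for a prescribed number of scales, and only then let it follow $\mu$.

***Exponents.*** Choose $0<\gamma<\gamma_n$ with $\beta\gamma<\alpha d$ and $\Theta(\gamma)<1/b$. There are $\lambda>1$ and a rational $\theta<1/b$ such that, with $\nu=\theta+\gamma+(\lambda-1)d$,

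$$\nu>\lambda\beta,\qquad \nu(1-\gamma/\alpha)>\theta,\qquad \theta>1,\qquad n\theta>\nu,\qquad (n-1)\theta>\lambda\gamma.\tag{4}$$

To find them, start from $\lambda=\alpha(d-\gamma)/(\alpha d-\beta\gamma)\ge1$ and $\theta=d-\gamma+\lambda(\beta-d)=\Theta(\gamma)$. The first two relations are then equalities. The other three hold strictly, because $\gamma<d-1$ and $1-\gamma/\alpha>1/n$. Increase $\lambda$ slightly, keeping $\theta=d-\gamma+\lambda(\beta-d)$. The difference in the second relation grows at the rate $d-\beta\gamma/\alpha>0$. Finally, increase $\theta$ by a much smaller amount. The first relation implies $\theta+\gamma>d$.

***Scales.*** We choose, in this order, an integer $L=L(n)$, a large integer $B$ with $B^\theta$ an integer, a small $\varepsilon=B^{-h}$ with $h$ a positive integer, and a small $\eta$ with $1/\eta$ an integer. Constants $C$ are independent of $B,\varepsilon,\eta$ and the level. Constants $C_B,c_B$ may also depend on $B$. Put

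$$r_j=B^{-j},\qquad s_j=\eta r_j^\theta,\qquad w_j=LBs_{j+1},\qquad J_i=\lceil\lambda i\rceil+h,$$

$$\delta=c_B\varepsilon^{\beta-d},\qquad K=\frac{\delta}{B^d\eta},\qquad a_i=\delta r_i^{\theta+\gamma-d},\qquad m_i=a_ir_{J_i}^d.$$

The small constant in $\delta$ is fixed in Step 2. Since $\theta>1$, we may assume $w_j\le s_j/16$. We have $B^{-d}\delta\varepsilon^dr_i^\nu\le m_i\le\delta\varepsilon^dr_i^\nu$. The first two relations in Eq. 4 therefore give

$$\sum_{i\ge1}m_ir_{J_i}^{-\beta}\le C_B\,\delta\varepsilon^{d-\beta},\qquad \sum_{i\ge1}\frac{m_i^{1-\gamma/\alpha}}{s_i}\le C_B\,K\varepsilon^{d-\beta\gamma/\alpha}.\tag{5}$$

The first of these constants does not depend on the choice of $\delta$.

Partition $D$ into half-open grid cubes of side $r_j$, closed along the boundary of $D$. These are the *labels* of level $j$, and we identify them with their centers when measuring distances or averaging. Each has probability between $cr_j^\beta$ and $Cr_j^\alpha$, and has $B^d$ children. Likewise partition $[0,1]^n$ into *cells* of side $s_j$.

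***The state at level $j$.*** The coordinate cube is divided into finitely many cubes, called *tiles*, each a union of level-$j$ cells. A function $g_j$ assigns a level-$j$ label to each tile. Each tile is either a *fragment* or has a *generation* $i$ with $1\le i\le j$. A tile of generation $i$ has side in $[s_i/2,s_i]$, and is *young* if $j<J_i$. All other tiles, including all fragments, are *mature*. The mature tiles with a given label are linearly ordered. We maintain four properties.

- **(A)** If $|u-v|\le s_j$, then $|g_j(u)-g_j(v)|\le2r_j$.
- **(B)** The tiles with any one label have total area at most $Kr_j^\gamma$.
- **(C)** For $1\le i\le j\le J_i$, the tiles of generation $i$ with any one label have total volume at most $(2-1/j)a_ir_j^d$.
- **(D)** There is a measurable labeling $e_j$ with $|e_j^{-1}(Q)|=\mu(Q)$ for every label $Q$. It equals $g_j$ outside the tiles of generation $j$, and $|e_j-g_j|\le7Br_j$.

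Null sets are ignored in statements about $e_j$. At level 0 the whole cube is one fragment and $e_0=g_0$. Property (B) holds there when $\eta$ is small.

Let $y_j$ be the largest young volume carried by one label. By (C), the inequality $\beta\ge d$, and Eq. 5,

$$y_j\le2r_j^d\sum_{i:J_i>j}a_i\le2r_j^\beta\sum_im_ir_{J_i}^{-\beta}\le C_B\,\delta\varepsilon^{d-\beta}r_j^\beta.\tag{6}$$

We pass to level $j+1$ in three steps.

***Step 1: spreading.*** On each young tile, let $e_{j+1}$ be a uniformly random child of its label. The choices are independent.

***Step 2: matching the source.*** For each pair of labels $Q'\ne Q''$, route the amount $|\{g_j=Q',\,e_j=Q''\}|$ from $Q'$ to $Q''$ along a shortest chain of face-adjacent labels. Summing gives transfers between adjacent labels, after which every label $Q$ holds exactly $\mu(Q)$.

Generation $j$ is young. Hence (D) shows that the total entering or leaving any label is at most $C_By_j$, and that the mature volume of $Q$ is at least $\mu(Q)-C_By_j$. By Eq. 6, we can fix the constant in $\delta$ so that this mature volume covers all outgoing transfers, and so that $y_j\le\mu(q)$ for every label $q$ of level $j+1$.

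Identify each mature tile with an interval whose length is its volume, by listing its dyadic subcubes recursively in a fixed order. Lay the intervals belonging to $Q$ end to end in the order of their tiles. Cut the outgoing transfers off the end, and append the incoming ones. Then divide the line into consecutive portions, one for each child $q$ of $Q$ in a fixed order. The portion for $q$ has length $\mu(q)$ minus the young volume sent to $q$. These lengths are nonnegative and have the correct sum. Set $e_{j+1}=q$ on that portion. Then

$$|e_{j+1}^{-1}(q)|=\mu(q),\qquad |e_{j+1}-g_j|\le2r_j.$$

Each $q$ receives some whole tiles and at most $C$ proper subintervals of tiles. Decompose each such subinterval into maximal dyadic subcubes of its tile, and declare them fragments. There may be infinitely many, but a subinterval gives at most $2^{n+1}$ of each size, and each has volume at most $\mu(q)$. Since $n\ge2$, the new fragments sent to $q$ have total area at most $Cr_j^{\alpha(1-1/n)}$. Call the uncut tiles and the new fragments *pieces*.

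***Step 3: building walls.*** A piece of side at most $4w_j$ has no core. In every other piece choose a *core*, by a fixed rule that depends only on the piece as a set. The core is a cube made of level-$(j+1)$ cells. It stays at distance at least $w_j$ from the boundary of the piece, and contains every point of the piece at distance more than $2w_j$ from that boundary. Such a cube exists because $w_j\ge2s_{j+1}$. The part of any piece outside its core has volume at most $2w_j$ times the area of the piece.

The tiles of level $j+1$ are the cores and all remaining level-$(j+1)$ cells. A core inherits the generation or fragment status of its piece. The remaining cells form generation $j+1$. A tile of generation $i$ loses at most $4\sum_{l\ge i}w_l\le s_i/2$ of its side through all such steps, as required. Cores of mature pieces are ordered by their positions on the line of Step 2, and tiles that have just become mature are placed last.

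Let $\bar e(u)$ be the average of $e_{j+1}$ over the *window* $(u+[-w_j,w_j]^n)\cap[0,1]^n$. The window of a cell means the window of its center. On each level-$(j+1)$ cell, let $g_{j+1}$ be the label containing the value of $\bar e$ at the center. On cores this equals $e_{j+1}$.

By (A), $e_{j+1}$ varies by at most $6r_j$ on any set of diameter $s_j$. Hence $\bar e$ has Lipschitz constant at most $C(n)r_j/w_j$, which gives (A) at level $j+1$ when $L$ is large. Also $|g_{j+1}-e_{j+1}|\le7r_j$, which gives (D) and

$$|g_{j+1}-g_j|\le9r_j.\tag{7}$$

It remains to find an outcome of Step 1 for which (B) and (C) hold.

***The area of mature tiles.*** Fix a level-$j$ label $Q$. By (D), its mature volume is at most $Cr_j^\alpha$.

Consider a generation $i$ with $J_i\le j$. The label of a core moves by at most $2r_l$ at step $l$. Thus the generation-$i$ tiles now labeled $Q$ came from at most $C$ labels of level $J_i$. By (C) at that level, their volume is at most $Cm_i$. Their area is therefore at most

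$$C\min\{r_j^\alpha,m_i\}/s_i\le Cr_j^\gamma m_i^{1-\gamma/\alpha}/s_i.$$

A fragment labeled $Q$ is an iterated core of the initial cube or of a piece cut at some step $l<j$. Such a piece had side greater than $4w_l$ and one of at most $C$ labels of level $l+1$. There are at most $C\log(1/s_{l+1})$ of these for each $l$. So $Q$ has at most $C_B(j+1)^2\log(1/\eta)$ fragments, each of area at most $Cr_j^{\alpha(1-1/n)}$.

Let $M_j$ be the maximum, over $Q$, of the area of its mature tiles plus the area of the new fragments cut from them in Step 2. By Eq. 5, for every outcome,

$$\frac{M_j}{Kr_j^\gamma}\le C_B\,\varepsilon^{d-\beta\gamma/\alpha}+C_B\frac{\log(1/\eta)}{K}(j+1)^2r_j^{\alpha(1-1/n)-\gamma}.\tag{8}$$

Both exponents are positive, and $K$ is proportional to $1/\eta$. Choosing first $\varepsilon$ and then $\eta$ makes the right side as small as we wish, uniformly in $j$.

Fix a label $q$ of level $j+1$. By (A) and Eq. 7, the tiles that meet windows of cells labeled $q$ belong to at most $C$ level-$j$ labels near $q$. In particular, the new generation has volume at most

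$$Cw_jKr_j^\gamma=CLB^{1+\gamma-d}a_{j+1}r_{j+1}^d\le a_{j+1}r_{j+1}^d$$

in label $q$, provided $B$ is large. This proves (C) for $i=j+1$.

Now take a cell of the new generation whose window meets a mature level-$j$ tile in positive volume. Each of its points lies either in a mature piece but outside its core, or outside the mature tiles but within $2w_j$ of one. Level-$j$ tiles have side at least $s_j\ge w_j$. Such cells labeled $q$ therefore have total volume at most $Cw_jM_j$, and total area at most $CBM_j$. Cores of mature pieces add at most $CM_j$. By Eq. 8, we may assume that these contributions together are at most $Kr_{j+1}^\gamma/2$.

***The area coming from young tiles.*** Let $F_q$ be the remaining area labeled $q$. It comes from cores of young tiles, and from new cells whose windows are covered by young tiles. The positions of these cores and cells do not depend on Step 1. The cores contribute at most $B^{-d}Kr_j^\gamma$ in expectation. The cells that could receive label $q$ have total area at most $C(w_j/s_{j+1})Kr_j^\gamma\le CBKr_j^\gamma$.

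A window meets at most $2^n$ tiles in positive volume, since each such tile covers one of its corners. So one tile has weight at least $2^{-n}$ in the average $\bar e$. Given the choices of the other tiles, at most $(2^n+1)^d$ of its $B^d$ choices put the average in $q$. Since $\gamma<d-1$, for large $B$ we obtain

$$\mathbb EF_q\le CB^{1-d}Kr_j^\gamma\le Kr_{j+1}^\gamma/4.\tag{9}$$

***Concentration.*** We use McDiarmid's inequality (11). If changing the $k$th of finitely many independent variables changes $F$ by at most $c_k$, then

$$\Pr(F>\mathbb EF+z)\le\exp\Big(-2z^2\Big/\sum_kc_k^2\Big).$$

Below, $c'$ and $C'$ may depend on $B$ and $\varepsilon$, but not on $\eta$ or $j$. If generation $i$ is young at level $j$, then $r_i\le C'r_j^{1/\lambda}$.

Changing the choice of a young tile affects, in $F_q$, only its core and cells within $3w_j$ of its boundary. It therefore changes $F_q$ by at most $CB$ times its area. Each such area is at most $C'\eta^{n-1}r_j^{(n-1)\theta/\lambda}$, and the relevant areas sum to at most $CKr_j^\gamma$. With Eq. 9 this gives

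$$\Pr(F_q>Kr_{j+1}^\gamma/2)\le\exp\big(-c'\eta^{-n}r_j^{\gamma-(n-1)\theta/\lambda}\big).$$

For $i\le j<J_i$, the generation-$i$ volume sent to $q$ has mean at most $(2-1/j)a_ir_{j+1}^d$. For this variable, $\sum c_k^2\le2s_i^na_ir_j^d$. The probability that it exceeds its mean by $a_ir_{j+1}^d/[j(j+1)]$ is at most

$$\exp(-c'j^{-4}m_i/s_i^n)\le\exp\big(-c'j^{-4}\eta^{-n}r_j^{(\nu-n\theta)/\lambda}\big),$$

after decreasing $c'$ on the right.

By Eq. 4, the powers of $r_j$ in both bounds are negative. There are at most $(j+1)B^{d(j+1)}$ events. For one sufficiently small $\eta$, their probabilities sum to less than 1 at every level. Fix an outcome that avoids them all. Then (B) and (C) hold at level $j+1$, and the induction is complete.

***The decoder.*** By Eq. 7, $g_j$ converges uniformly to a map $g$ with $|g-g_j|\le Cr_j$. By (A), $|g(u)-g(v)|\le Cr_j$ whenever $|u-v|\le\eta r_j^\theta$. Hence $g$ has exponent $1/\theta>b$. By (D), it carries the uniform distribution to $\mu$.

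***The encoder.*** Generation $j$ has total volume at most $2a_j$ when it is created, and the volume transferred at level $j$ is at most $C_Ba_j$. These bounds are summable. By the Borel–Cantelli lemma, almost every $u$ is *settled* from some level onward. This means that it lies in a mature tile and is never again transferred or placed in a new generation.

The later labels of a settled point are nested, so they define a branch $\sigma(u)$ of the tree of labels. By (D) and dominated convergence, $\sigma(u)$ passes through any given $Q$ with probability $\mu(Q)$. Thus $\sigma(u)$ has the same distribution as the branch of labels containing a point drawn from $\mu$. It follows that, for almost every $u$, $\sigma(u)$ is the branch of labels containing $g(u)$. It therefore suffices to show that $\sigma$ is injective outside a null set.

Let $T<T'$ be mature tiles of level $j$ with the same label. If $u\in T$ and $v\in T'$ are settled from level $j$, the ordering rules give $\sigma(u)\le\sigma(v)$ lexicographically. Hence at most one branch is shared by such points of $T$ and of $T'$. Over all levels and pairs of tiles there are countably many shared branches. Their preimage is null, because $\mu$ has no atoms.

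Mature tiles are cubes of volume at most $Cr_j^\alpha$, so two distinct settled points eventually lie in different tiles. Outside the null set just described, they have different branches. Thus $g$ is injective on a Borel set of full measure. By the Lusin–Souslin theorem, the image of this set and the inverse of $g$ on it are Borel. Extending that inverse by a constant gives the encoder $f$. ∎

**9. Proof of Theorem 2.** Again take $D=[0,1]^d$. Suppose that $g$ has exponent $1/\theta$ and carries the uniform distribution to $\mu$. For the sources below, which do not depend on $n$, we show that $\theta\ge\theta_n$. Constants may depend on $g$.

***An isoperimetric bound.*** For a Borel set $A\subset D$, put

$$\omega(A,t)=\sup_{|h|\le t}\big|\{u:\ u,u+h\in[0,1]^n,\ \mathbf 1_A(g(u))\ne\mathbf 1_A(g(u+h))\}\big|.$$

Dividing $h$ into equal steps gives

$$\omega(A,T)\le2(T/t)\,\omega(A,t)\qquad(T\ge t).\tag{10}$$

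Suppose $0<\mu(A)\le1/2$, and let $T=(2\mu(A))^{1/n}$. Within distance $T$ of any point of the cube lies a volume of at least $T^n/2$ that is not mapped into $A$. Averaging over $|h|\le T$ gives $\omega(A,T)\ge2^{-n-1}\mu(A)$. By Eq. 10 and monotonicity,

$$\omega(A,t)\ge c\min\{\mu(A),\ t\,\mu(A)^{1-1/n}\}.\tag{11}$$

For a cube $G$, let $G^*$ be the concentric cube with three times its side.

***The case $\beta=d$.*** Here $\theta_n=\max\{1,d-\alpha+\alpha/n\}$. We always have $\theta\ge1$, since $g$ is not constant. If $\alpha=d$, take Lebesgue measure. Then $g$ is onto, and comparison of Hausdorff dimensions gives $\theta\ge d/n$.

If $\alpha<d$, let $G_j$, for $j\ge1$, be the cube of side $\rho_j=10^{-j}$ centered at $(5\rho_j,\dots,5\rho_j)$. Add to Lebesgue measure a mass $\rho_j^\alpha$ spread uniformly on each $G_j$, and normalize. This source has type $(\alpha,d)$, because $\sum_j\rho_j^\alpha\min\{1,(r/\rho_j)^d\}\le Cr^\alpha$.

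No added mass lies within $\rho_j/2$ of $\partial G_j^*$. So $\omega(G_j^*,c\rho_j^\theta)\le C\rho_j^d$ for a small constant $c$. As $j\to\infty$, Eq. 11 forces $\theta+\alpha(1-1/n)\ge d$.

***The source for $\beta>d$.*** Put

$$r_j=3^{-j},\qquad l(j)=\lceil j\beta/\alpha\rceil+1,\qquad \rho_j=r_{l(j)}/3.$$

Then $\rho_j\le r_j/9$, and $\rho_j^\alpha$ is comparable to $r_j^\beta$. In each triadic cube of level $j\ge1$, take the concentric cube of side $\rho_j$. These smaller cubes are themselves triadic, so any two are nested or have disjoint interiors. Call the maximal ones *grains*. A grain of side $\rho_j$ has *order* $j$, and the level-$j$ cube containing it is its *home*. Spread mass $r_j^\beta$ uniformly on each grain of order $j$. The total is finite because $\beta>d$. Normalize it to obtain $\mu$.

The center of a triadic cube is the center of a triadic cube of every finer level. Consequently, a grain of order at most $j$ that meets the interior of a level-$j$ cube $Q$ either contains $Q$ or is concentric with it. There is at most one such grain. If its side is $\rho$, it gives $Q$ a mass of at most $C\rho^\alpha\min\{1,(r_j/\rho)^d\}\le Cr_j^\alpha$. Grains of higher order contribute at most $Cr_j^\beta$.

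Conversely, $Q$ either contains a grain of order at most $j$ or lies inside one, and the densities on grains are bounded below. Hence $\mu(Q)\ge cr_j^\beta$, and $\mu$ has type $(\alpha,\beta)$.

The same observation shows that the interior of a grain's home meets no grain of lower order. Also, every order occurs, since $[0,r_j]^d$ meets no grain of order less than $j$.

***A recursion for walls.*** Let $t_l=c\,r_l^\theta$, with $c$ so small that $|u-v|\le t_l$ implies $|g(u)-g(v)|<r_l/3$. Define

$$p_j=\max_{G\text{ of order }j}\frac{\omega(G^*,t_{l(j)})}{t_{l(j)}},\qquad F_l=\sum_{j\ge l}\Big(\frac{r_l}{r_j}\Big)^d\min\Big\{\frac{r_j^\beta}{t_l},\ p_j\Big\}.$$

Let $A$ be a union of level-$l$ cubes whose boundary in $D$ consists of at most $P$ faces of such cubes. Suppose that every grain of order less than $l$ is at distance at least $r_l/3$ from this boundary. We claim that

$$\omega(A,t_l)\le CP\,t_lF_l.\tag{12}$$

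Suppose $|h|\le t_l$ and exactly one of $g(u)$ and $g(u+h)$ is in $A$. Then $g(u)$ is at distance less than $r_l/3$ from the boundary. For almost every such $u$, it therefore lies in a grain $G$ of some order $j\ge l$. The cube $G^*$ is interior to a level-$l$ cube, so $g(u+h)\notin G^*$. The set of such $u$ for a given $G$ has volume at most

$$\min\{\mu(G),\ \omega(G^*,t_l)\}\le C\min\{r_j^\beta,\ t_lp_j\},$$

by Eq. 10. At most $CP(r_l/r_j)^d$ grains of order $j$ are involved. Summing proves Eq. 12.

We apply Eq. 12 twice. First take $A=\{x_1\le1/3\}$, which has probability $1/3$. A grain of order $j$ is at distance at least $4r_j/9$ from its boundary, so the hypothesis holds for every $l\ge1$, with $P=r_l^{1-d}$. With Eq. 11 this gives

$$F_l\ge c\,r_l^{d-1}.\tag{13}$$

Next take $A=G^*$, where $G$ has order $j$, and $l=l(j)$. A grain of order less than $j$ misses the interior of the home of $G$, so it is at distance at least $3\rho_j$ from $G^*$. A grain with order in $[j,l)$ is concentric with a level-$l$ cube and has side at most $r_l/3$. It is therefore at distance at least $r_l/3$ from all level-$l$ faces. The hypothesis holds with $P=2d$, and for large $j$, Eqs. 11 and 12 give

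$$c\min\{r_{l(j)}^{\alpha-\theta},\ r_{l(j)}^{\alpha(1-1/n)}\}\le p_j\le CF_{l(j)}.\tag{14}$$

***Solving the recursion.*** If $\theta\ge\beta=\Theta(0)$, there is nothing to prove. Assume $\theta<\beta$, and set

$$\gamma=\liminf_{l\to\infty}\frac{\log F_l}{\log r_l}.$$

The definition of $F_l$ gives $F_l\le Cr_l^{\beta-\theta}$, so $\gamma\ge\beta-\theta>0$. Equation 13 gives $\gamma\le d-1$. Equation 14 gives $\gamma\le\max\{\alpha-\theta,\alpha(1-1/n)\}$. Since $\gamma\ge\beta-\theta>\alpha-\theta$, we conclude that $0<\gamma\le\gamma_n$.

For $0<\gamma'<\gamma$, Eq. 14 also gives $p_j\le Cr_j^{\beta\gamma'/\alpha}$. The $j$th term of $F_l$ is then at most $Cr_l^{\Psi(j/l,\gamma')}$, where

$$\Psi(\lambda,\gamma')=d(1-\lambda)+\max\{\lambda\beta-\theta,\ \lambda\beta\gamma'/\alpha\}.$$

Because $\beta>d$, the function $\Psi$ grows at least linearly in $\lambda$, uniformly in $\gamma'$. The terms with $j$ beyond a fixed multiple of $l$ are thus bounded by a negligible geometric tail, and

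$$F_l\le Cl\,r_l^{\min_{\lambda\ge1}\Psi(\lambda,\gamma')}.$$

Hence $\gamma\ge\min_{\lambda\ge1}\Psi(\lambda,\gamma')$. The minimizers stay bounded as $\gamma'\uparrow\gamma$, so some $\lambda\ge1$ satisfies $\Psi(\lambda,\gamma)\le\gamma$. Equivalently,

$$\theta\ge d-\gamma+\lambda(\beta-d),\qquad \lambda(d-\beta\gamma/\alpha)\ge d-\gamma.$$

The second inequality forces $\beta\gamma<\alpha d$ and $\lambda\ge\alpha(d-\gamma)/(\alpha d-\beta\gamma)$. Substituting in the first gives $\theta\ge\Theta(\gamma)\ge\theta_n$. ∎

**10.** R. Kaufman, "A singular map of a cube onto a square," *J. Differential Geom.* **14**, 593 (1979).

**11.** C. McDiarmid, in *Surveys in Combinatorics, 1989* (Cambridge Univ. Press, Cambridge, 1989), pp. 148–188.
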